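# A Short Proof for Robust Assortment Optimization with One Top-Priority Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leaving a product out of an assortment can steer demand toward more profitable products, but it can also drive customers away. Mehrani and Sefair (2020) model this trade-off as a bi-level problem. Their main theoretical result states that, with $n$ products, no constraints, and one top-priority product, an optimal assortment lies among $n+1$ nested candidates that can be generated in $O(n^2)$ time. We prove this result by one comparison between a greedy sequence and an optimal assortment. The proof needs only a weighted-average identity, and it lowers the running time to $O(n\log n)$. A separate short argument recovers the parametric statements that accompany the original result. We also give a three-product instance on which the algorithm in the original preprint misses the optimum.

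**Key words:** assortment planning; product unavailability; multinomial logit; greedy algorithm

## 1. Introduction

A retailer has two reasons to carry a product. The product may earn more per sale than the current assortment earns per visit, or its absence may cause customers to walk out. The multinomial logit (MNL) model captures the first reason. Mehrani and Sefair (2020) add the second by letting each customer look for some top-priority products before making an MNL choice. Every unsuccessful attempt may end the visit, and the retailer plans against the most damaging list of attempts.

We revisit their polynomial-time result, which concerns the unconstrained problem with one top-priority product. Their argument linearizes the objective with a parameter, defines breakpoints at which single products are deleted, and uses a three-case analysis to show that deleted products do not return.

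Our argument follows the two reasons above. Starting from the empty assortment, we add the missing product of highest revenue if doing so raises the MNL revenue. Otherwise, we add the missing product whose absence is most likely to end the visit. The last assortment in this sequence that fits inside a largest optimal assortment is itself optimal.

Section 2 discusses earlier work. Sections 3 and 4 state the choice model and the optimization problem. Section 5.1 proves the main result, and Section 5.2 treats the parametric problem. Section 6 concludes.

## 2. Literature review

We discuss first the relevant models and then the techniques on which we draw.

### 2.1. Choice models

Talluri and van Ryzin (2004) show that the unconstrained MNL problem has an optimal assortment made up of the highest-revenue products. Rusmevichientong and Topaloglu (2012) extend this property to uncertain MNL parameters, and Sturt (2021) studies robust assortments over the ranking-based models consistent with past sales. The model used here is due to Mehrani and Sefair (2020). All our references to their statements and algorithm concern the arXiv preprint. We have not consulted the later journal version (Mehrani and Sefair 2022).

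### 2.2. Solution methods

The parametric treatment of ratio objectives goes back at least to Dinkelbach (1967), and Rusmevichientong et al. (2010) use it for cardinality-constrained MNL assortments. Mehrani and Sefair (2020, Section 5.1) take this route. We know of no other published proof of their result.

The closest technique to ours is that of Barré et al. (2023, Lemmas 3.3 and 3.4 and Theorem 3.7), who study visibility constraints. They characterize the best MNL assortment containing a prescribed set, show that it grows with that set, and compute these assortments for nested prescribed sets in one sweep. Our algorithm can be viewed as such a sweep, with products prescribed in order of leaving probability. Indeed, their results could be combined with the standard device of enumerating a bottleneck value to obtain our running time. Our proof needs neither the characterization nor the monotonicity result, and it solves no subproblems.

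Section 5.2 uses two classical ideas, and we prove what we need of each. One is that supermodularity makes parametric maximizers nested (Topkis 1978; see Harb et al. 2023 for the related dense decomposition). The other is the line-intersection search of Eisner and Severance (1976).

This paper makes three contributions. First, it gives a direct proof of the polynomial-time result, with a better running time. Second, it shows that the original deletion rule can fail. Third, it recovers the parametric structure within the originally claimed $O(n^2)$ time.

## 3. Choice model with one top-priority product

Let $N=\{1,\dots,n\}$ be the set of products, with $n\ge1$. Product $i$ has revenue $r_i\ge0$, MNL weight $\nu_i>0$, and leaving probability $p_i^0\in[0,1]$. The no-purchase option has weight 1. Write $\nu(S)=\sum_{i\in S}\nu_i$.

Suppose that assortment $S\subseteq N$ is offered. A customer whose top-priority product $i$ is missing leaves with probability $p_i^0$. A customer who stays makes an MNL choice from $S$, which yields expected revenue

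$$
R(S)=\frac{\sum_{i\in S}\nu_ir_i}{1+\nu(S)}.
$$

For $S\subseteq T$, this definition gives the familiar identity

$$
R(T)=\frac{(1+\nu(S))\,R(S)+\sum_{i\in T\setminus S}\nu_i\,r_i}{(1+\nu(S))+\sum_{i\in T\setminus S}\nu_i}.\tag{1}
$$

That is, $R(T)$ is a weighted average of $R(S)$ and the revenues of the added products.

## 4. Bi-level assortment optimization

In the worst case, the customer first looks for the missing product with the largest leaving probability. The probability of staying is then

$$
\pi(S)=\min_{i\in N\setminus S}(1-p_i^0),\qquad \pi(N)=1.
$$

Adding products cannot decrease $\pi$. The retailer solves

$$
z^*=\max_{S\subseteq N}z(S),\qquad\text{where } z(S)=\pi(S)R(S).\tag{2}
$$

In the terminology of Mehrani and Sefair (2020), Problem (2) is the unconstrained AP-SRMU with $\bar u=1$.

## 5. Solution approach

Section 5.1 solves Problem (2) and does not depend on Section 5.2. Running times count arithmetic operations and comparisons.

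### 5.1. Polynomial algorithm for the unconstrained problem

Let $S_0=\emptyset$. For $k=0,\dots,n-1$, obtain $S_{k+1}$ from $S=S_k$ by one of the following steps, breaking ties arbitrarily.

- **Revenue step.** If some missing product has revenue greater than $R(S)$, add a missing product of largest revenue.
- **Retention step.** Otherwise, add a missing product of largest leaving probability.

**Theorem 1.** *One of the $n+1$ nested assortments $S_0\subset S_1\subset\dots\subset S_n$ is optimal for Problem (2). They can all be generated and evaluated in $O(n\log n)$ total time.*

*Proof.* Let $S^*$ be an optimal assortment of largest cardinality, and let $S$ be the last member of the sequence contained in $S^*$. We show that $S$ is optimal. This is clear if $S=N$. Otherwise, the next step adds a product $j\notin S^*$.

Suppose that it is a revenue step. Then $r_j>R(S)$, and $r_j\ge r_i$ for all $i\in S^*\setminus S$. By (1), $r_j\ge R(S^*)$, and by (1) again, $R(S^*\cup\{j\})\ge R(S^*)$. Adding $j$ does not decrease $\pi$ either, so $S^*\cup\{j\}$ is a larger optimal assortment, a contradiction.

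It is therefore a retention step. No product outside $S$ has revenue above $R(S)$, so (1) gives $R(S^*)\le R(S)$. Since $j$ is missing from $S^*$, we also have $\pi(S^*)\le1-p_j^0=\pi(S)$. Hence $z(S^*)\le z(S)$, and $S$ is optimal.

For the running time, sort the products by decreasing $r_i$ and, separately, by decreasing $p_i^0$. Keep a pointer to the first missing product in each list, along with the numerator and denominator of $R(S)$. These determine $z(S)$ and the next step in constant time. The pointers only advance, so the work after sorting is $O(n)$. $\square$

Algorithm 1 summarizes the method. Lines 3–5 build the sequence, which is stored as an insertion order, and Line 6 selects its best member.

> **Algorithm 1:** Greedy insertion for Problem (2)
>
> 1. Sort the products by $r_i$ and by $p_i^0$, and set $S_0=\emptyset$.
> 2. **for** $k=0,\dots,n-1$ **do**
> 3. &emsp;Choose $j\notin S_k$ with largest $r_j$.
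> 4. &emsp;**if** $r_j\le R(S_k)$ **then** choose instead $j\notin S_k$ with largest $p_j^0$.
> 5. &emsp;Set $S_{k+1}=S_k\cup\{j\}$.
> 6. **return** a member of $S_0,\dots,S_n$ with largest $z$.

The following example compares this method with the original one.

**Example 1.** Let $n=3$, $\nu=(6,1,1)$, $r=(70,1,2)$, and $p_i^0=0.2$ for every $i$. One revenue step and two retention steps produce $\emptyset$, $\{1\}$, $\{1,2\}$, $N$, with values $0$, $48$, $42.1$, $47$. Thus $\{1\}$ is optimal.

The algorithm of Mehrani and Sefair (2020, Algorithm 1) starts from $N$, repeatedly deletes a product $j$ minimizing

$$
g(S,j)=r_j\,\pi(S\setminus\{j\})+\frac{\pi(S)-\pi(S\setminus\{j\})}{\nu_j}\sum_{i\in S}\nu_ir_i,
$$

and returns the best assortment visited. Here $g(N,1)=70.1$, $g(N,2)=85.4$, and $g(N,3)=86.2$, so Product 1 is deleted first. Every later candidate is a subset of $\{2,3\}$ and has value below 2. That algorithm therefore returns $N$, with value $47<48$. It overlooks the gain from deleting Products 2 and 3 together, which reduces $\pi$ only once.

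### 5.2. Algorithm for the parametric problem

Mehrani and Sefair also state that the maximizers of

$$
F_\lambda(S)=\sum_{i\in S}\nu_i\bigl(r_i\pi(S)-\lambda\bigr),\qquad\lambda\ge0,
$$

are nested and can be traced in $O(n^2)$ time. They use these maximizers to discard products in the constrained problem. We prove these statements too, allowing several products to leave at one breakpoint.

Call a maximizer of $F_\lambda$ over all subsets of $N$ *$\lambda$-optimal*. Put $G(S)=\pi(S)\sum_{i\in S}\nu_ir_i$, so that $F_\lambda(S)=G(S)-\lambda\nu(S)$. Clearing the denominator of $z$ gives

$$
z(S)\ge\lambda\iff F_\lambda(S)\ge\lambda.\tag{3}
$$

**Lemma 1.** *If $T$ is $\lambda$-optimal, then $G(S)-G(S\cap T)\le\lambda\,\nu(S\setminus T)$ for every $S\subseteq N$.*

*Proof.* We first show that any two sets $S,T\subseteq N$ satisfy

$$
G(S)+G(T)\le G(S\cap T)+G(S\cup T).\tag{4}
$$

By the symmetry of (4), assume that $\pi(S)\le\pi(T)$. Then $\pi(S\cap T)=\pi(S)$ and $\pi(S\cup T)\ge\pi(T)$, so

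$$
G(S)-G(S\cap T)=\pi(S)\sum_{i\in S\setminus T}\nu_ir_i\le\pi(T)\sum_{i\in S\setminus T}\nu_ir_i\le G(S\cup T)-G(T).
$$

This proves (4). If $T$ is $\lambda$-optimal, then $G(S\cup T)-G(T)\le\lambda\,\nu(S\setminus T)$, and the lemma follows from (4). $\square$

**Proposition 1.**

*(i) If $\lambda<\mu$, every $\mu$-optimal set is contained in every $\lambda$-optimal set.*

*(ii) After the two initial sorts, a $\lambda$-optimal set can be found in $O(n)$ time for any given $\lambda$.*

*(iii) In $O(n^2)$ time, one can find at most $n+1$ nested sets, each with an interval of values $\lambda$ for which it is $\lambda$-optimal, such that the intervals cover $[0,\infty)$. One of these sets solves Problem (2).*

*Proof.* (i) Let $S$ be $\mu$-optimal and $T$ be $\lambda$-optimal. The optimality of $S$ and Lemma 1 give

$$
\mu\,\nu(S\setminus T)\le G(S)-G(S\cap T)\le\lambda\,\nu(S\setminus T).
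$$

The weights are positive, so $S\setminus T=\emptyset$.

(ii) Run Algorithm 1 with the test $r_j\pi(S_k)\le\lambda$ in Line 4 and the objective $F_\lambda$ in Line 6. Let $S^*$ be $\lambda$-optimal, and let $S$ be the last candidate contained in it. If $S=N$, we are done. Otherwise, the next step adds some $j\notin S^*$.

A revenue step would give $r_j\pi(S^*\cup\{j\})\ge r_j\pi(S)>\lambda$. Adding $j$ to $S^*$ would then add a positive term to $F_\lambda$ and lower no other term, which is impossible. In a retention step, $\pi(S^*)=\pi(S)=1-p_j^0$, and so

$$
F_\lambda(S^*)-F_\lambda(S)=\sum_{i\in S^*\setminus S}\nu_i\bigl(r_i\pi(S)-\lambda\bigr)\le0.
$$

Thus $S$ is $\lambda$-optimal.

(iii) Each $F_\lambda(S)$ is affine in $\lambda$, so the values of $\lambda$ for which a given set is optimal form an interval. Suppose that $a\le b$, that $U$ is $a$-optimal, and that $L\subsetneq U$ is $b$-optimal. The lines $F_\lambda(U)$ and $F_\lambda(L)$ cross at a unique $c\in[a,b]$. Use (ii) to find a $c$-optimal set $M$.

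If $F_c(M)=F_c(U)$, then $U$ is optimal on $[a,c]$ and $L$ is optimal on $[c,b]$, and we stop. Otherwise, neither $U$ nor $L$ is $c$-optimal. Then $a<c<b$, and (i) gives $L\subsetneq M\subsetneq U$. We recurse on $(U,M)$ over $[a,c]$ and on $(M,L)$ over $[c,b]$. By induction on $|U\setminus L|$, the sets found are nested and there are at most $2|U\setminus L|-1$ calls to (ii).

Start with $U=N$, which is $0$-optimal, and $L=\emptyset$, which is $\lambda$-optimal for all $\lambda\ge b=\max_i r_i$. The total time is $O(n^2)$, and a nested family has at most $n+1$ members. Finally, (3) with $\lambda=z^*$ shows that every $z^*$-optimal set solves Problem (2). $\square$

In Example 1, the sets are $N$, $\{1\}$, and $\emptyset$, with breakpoints $43.5$ and $56$. Lemma 1 also yields the reduction for constrained problems (compare Mehrani and Sefair 2020, Proposition 5). It covers both cardinality and space constraints.

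**Corollary 1.** *Let $\Omega$ be a nonempty family of assortments closed under taking subsets, and let $S$ maximize $z$ over $\Omega$. If $T$ is $\lambda$-optimal for some $\lambda\le z(S)$, then $S\cap T$ also maximizes $z$ over $\Omega$.*

*Proof.* Put $\mu=z(S)$. Since $\lambda\le\mu$, Lemma 1 gives $F_\mu(S\cap T)\ge F_\mu(S)=\mu$. By (3), the feasible assortment $S\cap T$ has value at least $\mu$. $\square$

## 6. Conclusions

With one top-priority product, the unconstrained robust assortment problem is solved by two sorts and one pass. A revenue step never takes the greedy sequence out of a largest optimal assortment, and a retention step can do so only when the current assortment is already optimal. The second fact relies on a single missing product determining the probability of staying, so the argument does not address longer top-priority lists.
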